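# A Direct Proof that Trajectory-wise Control Variates are Optimal for Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods rely on Monte Carlo estimates whose variance can be large. Trajectory-wise control variates (CVs) reduce this variance by arranging the states and the action noise in some order, applying the law of total variance, and cancelling the terms due to the policy. Cheng, Yan, and Boots proved that, when the dynamics is unknown, the time ordering leaves the least variance. Their proof sorts a competing ordering by repeated exchanges. In this work, we give a proof that needs no sorting. We expand the competing estimator once, in time order, and observe that its CV has changed none of the terms due to the states. The theorem follows for general state and action spaces, together with an exact formula for the excess covariance.

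**Keywords:** Reinforcement Learning, Policy Gradient, Control Variate

## 1 Introduction

Policy gradient methods [1, 2] improve a policy using gradients estimated from sampled trajectories. They need no model of the environment, but each estimate carries the noise of many actions and transitions, and this noise slows learning.

The control variate (CV) method removes part of the noise without adding bias. State-dependent CVs [3] were followed by state-action CVs [4], which Tucker et al. [5] found to leave much of the variance in place, because they do not address the rest of the trajectory. Pankov [6] and, independently, Cheng, Yan, and Boots [7] therefore added a correction for every future action. The result is called TrajCV in [7].

TrajCV belongs to a larger family, with one member for each feasible ordering of the states and the action noise. The main theorem of [7] says that the time ordering, which gives TrajCV, is the best. Its proof, the only one we know of, has two steps. The first identifies the feasible orderings from a Bayes network. The second derives a two-variable inequality from Jensen's inequality, sorts the states by repeating two kinds of exchanges, and then moves each noise variable into place.

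In this paper, we replace the second step by one observation: *when a feasible CV is expanded in time order, all of its state terms are zero.* Checking this takes two conditional expectations. No exchange inequality, intermediate ordering, or induction is needed, and the conclusion improves from an inequality to an identity of covariance matrices. We also prove the first step directly, by exhibiting two deterministic environments.

The tools are classical. Proving minimum variance through a vanishing covariance goes back to Lehmann and Scheffé [8]. The orthogonality of policy terms and transition terms in time order is standard in semiparametric statistics [9, 10]. Related lower bounds in reinforcement learning are the Cramér–Rao bounds of Jiang and Li [11] and Huang and Jiang [12], and the efficiency bounds of Kallus and Uehara [13]. Closest in technique, Pan et al. [14] use a vanishing covariance to show that exact advantage functions are optimal among advantage-based CVs, and Zhao et al. [15] optimize CVs using orthogonal increments along a fixed order of actions. Our contribution is to notice that this kind of argument also reaches the CVs of every other feasible ordering, although they may depend on future noise.

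## 2 Problem Setup and Background

We use the setting of [7]. A Markov decision process has horizon $h$, standard Borel state and action spaces, cost $c$, initial distribution $p_1$, and dynamics $d$. Each state includes its time step. We call $(p_1,d)$ the *environment*. We write $X_{i,j}$ for the collection $(X_i,\dots,X_j)$, $X_{i:j}$ for the sum $X_i+\dots+X_j$, and $\operatorname{Var}$ for the covariance matrix.

The policy $\pi$ is known and stochastic, and the environment is unknown. Precisely, each step has a state $s$ where $\pi_s$ is not a point mass, each step has at least two states, and the learner must allow for every environment.¹

### 2.1 Policy Gradient and Reparameterization

The policy is specified by a function $\omega$ and a noise distribution $p_R$:

$$
S_1\sim p_1,\qquad R_k\sim p_R,\qquad A_k=\omega(S_k,R_k),\qquad S_{k+1}\sim d_{S_k,A_k}.
$$

Fix a step $t$. The quantity to estimate is the mean of the policy gradient component

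$$
G_t:=N_t\,C_{t:h},\qquad\text{where } N_t:=\nabla\log\pi_{S_t}(A_t),\quad C_k:=c(S_k,A_k).
$$

It is a function of $S_{t,h}$ and $R_{t,h}$. We assume that it is square-integrable, so that its variance is defined.

For $t\le j\le h$, let $H_j:=(S_{t,j-1},R_{t,j-1})$ be the history before $S_j$, with $H_t$ empty. Since the noise is drawn afresh at each step,

$$
(H_j,S_j),\ R_j,\ R_{j+1},\ \dots,\ R_h\quad\text{are mutually independent.}\tag{1}
$$

### 2.2 Control Variates from an Ordering

An *ordering* is any arrangement of the variables $S_{t,h},R_{t,h}$ in a sequence. Let $F$ be a square-integrable function of them. If a variable $X$ has predecessors $P$ in the ordering, the *increment* of $F$ at $X$ is $\mathbb E[F\mid P,X]-\mathbb E[F\mid P]$. We use the law of total variance in the following form.

**Fact 1.** *$F$ equals its mean plus the sum of its increments, and the increments are uncorrelated.*

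Indeed, the sum telescopes, and each increment has mean zero given the predecessors $P$, which determine all earlier increments.

Let $P_k$ denote the predecessors of $R_k$. Square-integrable CVs $g_k(P_k,R_k)$ define the unbiased *difference estimator*

$$
\widetilde G_t:=G_t-\sum_{k=t}^hY_k,\qquad Y_k:=g_k(P_k,R_k)-\mathbb E[g_k(P_k,R_k)\mid P_k].\tag{2}
$$

In this ordering, the increment of $Y_k$ is $Y_k$ at $R_k$ and zero elsewhere. By Fact 1, the *optimal CV* of the ordering is therefore $g_k=\mathbb E[G_t\mid P_k,R_k]$. It cancels the increments of $G_t$ at the noise variables and keeps those at the states. The trace of the remaining covariance is the *residue* of the ordering.

Computing the expectations in (2) requires the conditional law of $R_k$ given $P_k$. An ordering is *feasible* if, for each $k$, a single probability kernel gives this law in every environment.

### 2.3 The Trajectory-wise Control Variate

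The *natural ordering* is

$$
S_t\to R_t\to S_{t+1}\to R_{t+1}\to\dots\to S_h\to R_h.\tag{3}
$$

We denote its increment at $S_j$ by

$$
\Delta_jF:=\mathbb E[F\mid H_j,S_j]-\mathbb E[F\mid H_j].
$$

Its optimal CV thus gives the estimator

$$
G_t^\star=\mathbb E[G_t]+\sum_{j=t}^h\Delta_jG_t.\tag{4}
$$

To recognize $G_t^\star$, let $Q_k:=q^\pi(S_k,A_k)$, where $q^\pi$ is the Q-function. By the Markov property, the optimal CV is $g_k=N_t(C_{t:k-1}+Q_k)$, so

$$
G_t^\star=G_t-\sum_{k=t}^h\big(N_tQ_k-\mathbb E_{A_k|S_k}[N_tQ_k]\big),
$$

where $\mathbb E_{A_k|S_k}$ averages over $A_k\sim\pi_{S_k}$ with the past held fixed. This is TrajCV with the exact Q-function [6, 7]. Writing $A_k$ in place of $R_k$ in (3) gives the same estimator.

## 3 Why the Ordering Matters

A toy problem shows the roles of both the ordering and feasibility. Take $t=1$ and $h=2$, with a fixed start state and $C_1=0$. Actions are signs, drawn with probability $(1+\theta a)/2$ at $\theta=0$. We can then take $A_k=R_k$ to be uniform signs, and $N_1=R_1$. Suppose the true dynamics makes $S_2$ a uniform sign independent of the action.

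If $C_2=S_2A_2$, then $G_1=R_1S_2R_2$. Its only nonzero increment is at whichever of the three factors comes last. The natural ordering has residue $0$, while the feasible ordering $S_1\to R_1\to R_2\to S_2$ has residue $1$.

If instead $C_2=S_2$, then $G_1=R_1S_2$. Now the natural ordering has residue $1$, while $S_1\to S_2\to R_1\to R_2$ has residue $0$. But the latter subtracts $R_1S_2$, whose mean would be $1$ under the dynamics $S_2=A_1$. It wins only by using knowledge that the learner lacks.

## 4 Optimality of Trajectory-wise Control Variates

### 4.1 A Single-Expansion Strategy

Two residues are awkward to compare because they are sums of terms from different decompositions. We avoid this by expanding every estimator along the natural ordering, whichever ordering produced it.

Following [7], call an ordering *causal* if each $R_k$ precedes all of $S_{k+1,h}$. The term $Y_k$ of a causal ordering has no increment at any state $S_j$ in the natural ordering. For $j\le k$, the noise $R_k$ has not yet been revealed, and $Y_k$ averages to zero. For $j>k$, the only unrevealed arguments of $Y_k$ are future noise variables, about which $S_j$ says nothing. Hence every term of (4) survives in the competing estimator.

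### 4.2 No Feasible Ordering Improves on the Natural One

This gives the theorem of [7, Section 4.3] in the following sharper form. The complete proof is in Appendix A.

**Theorem 1.** *Suppose that $\omega$ and $p_R$ are known and the environment is unknown.*

1. *An ordering is feasible if and only if it is causal.*
2. *Every difference estimator (2) of a causal ordering satisfies*

$$
\operatorname{Var}[\widetilde G_t]=\operatorname{Var}[G_t^\star]+\operatorname{Var}[\widetilde G_t-G_t^\star].\tag{5}
$$

*In particular, the natural ordering has the smallest residue among all feasible orderings.*

Because (5) is a matrix identity, $G_t^\star$ is optimal in every direction of parameter space. A competitor ties in residue only if its estimator equals $G_t^\star$ almost surely. The competing CVs $g_k$ need not be optimal for their own ordering, so (5) also covers CVs computed from a biased simulator.

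## 5 Discussion

The proof of (5) uses only (1) and square-integrability. It therefore holds for history-dependent dynamics, and for any square-integrable function of the trajectory in place of $G_t$, with (4) defining the optimal estimator. One such function is the full gradient $G_{1:h}$. Its optimal estimator generally differs from $\sum_tG_t^\star$, in agreement with the further variance reductions found in [12, 15].

Like the original theorem, Theorem 1 takes the exact TrajCV as its benchmark. It does not rank two approximate CVs. Nor does it cover estimators that exploit the Markov structure by pooling many trajectories, which can have smaller asymptotic variance [13].

¹ These conventions are used only to show that feasible orderings are causal. They spell out what [7] uses when it infers dependence from an unblocked path: if step $k+1$ had only one state, for example, $S_{k+1}$ could not depend on $R_k$. Part 2 of Theorem 1 covers all the orderings compared in [7] without them.

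## Appendix A: Proof of Theorem 1

We begin with the observation of Section 4.1.

**Lemma 1.** *In a causal ordering, the terms in (2) satisfy $\Delta_jY_k=0$ for all $t\le j,k\le h$.*

*Proof.* Let $W_k:=(H_k,S_k,R_{k+1,h})$. By causality, $P_k$ is part of $W_k$, and by (1), $R_k$ is independent of $W_k$. So the conditional expectations of $g_k(P_k,R_k)$ given $W_k$ and given $P_k$ both equal $\int g_k(P_k,r)\,p_R(dr)$. Thus $\mathbb E[Y_k\mid W_k]=0$.

If $j\le k$, then $(H_j,S_j)$ is part of $W_k$, so $\mathbb E[Y_k\mid H_j,S_j]=0$.

If $j>k$, then every state in $P_k$ belongs to $H_j$, so $Y_k=y(H_j,R_{j,h})$ for some function $y$. By (1),

$$
\mathbb E[Y_k\mid H_j,S_j]=\int y(H_j,r_j,\dots,r_h)\,p_R(dr_j)\cdots p_R(dr_h).
$$

In both cases $\mathbb E[Y_k\mid H_j,S_j]$ is a function of $H_j$ alone, and so it equals $\mathbb E[Y_k\mid H_j]$. ∎

We now prove the two parts of the theorem in turn.

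**1. Feasible is equivalent to causal.** In a causal ordering, $R_k$ is independent of $P_k$ by (1), so its conditional law is $p_R$ in every environment.

Conversely, suppose $P_k$ contains $S_u$ for some $u>k$. Pick distinct states $x_j,x_j'$ at each step $j$, choosing $x_k$ so that $0<\pi_{x_k}(B)<1$ for some set $B$ of actions. Let $E$ be the event $\{\omega(x_k,R_k)\in B\}$. Run two deterministic environments on the same noise.

(a) The first visits $x_1,\dots,x_h$ whatever the actions. Here $P_k$ consists of constants and other noise variables, so $\Pr(E\mid P_k)=\pi_{x_k}(B)<1$.

(b) The second does the same, except that an action outside $B$ at $x_k$ diverts it to $x'_{k+1},\dots,x'_h$. Here $E=\{S_u=x_u\}$, so $\Pr(E\mid P_k)=1$ on $E$.

On $E$, which has positive probability, the two runs give the same value of $P_k$. No single kernel can therefore give the law of $R_k$ given $P_k$ in both environments, and the ordering is not feasible.

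**2. The variance identity.** We have $\mathbb E[\widetilde G_t]=\mathbb E[G_t]$, and Lemma 1 gives $\Delta_j\widetilde G_t=\Delta_jG_t$ for every $j$. Expand $\widetilde G_t$ along the natural ordering using Fact 1. By (4), its mean and its increments at the states add up to $G_t^\star$. Its increments at the noise variables therefore add up to $\widetilde G_t-G_t^\star$. By Fact 1 these two sums are uncorrelated, which proves (5).

Finally, the natural ordering is causal and hence feasible. Any other feasible ordering is causal, so (5) applies to its optimal CV. Taking traces shows that its residue is at least $\operatorname{Tr}\operatorname{Var}[G_t^\star]$, the residue of the natural ordering. ∎
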